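\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\RR{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The largest dimension of a voting system built from a fixed number of weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cheung \& Ng (2019) bounded the dimension of the voting system of the European Union Council by rewriting a union of two weighted games as an intersection of weighted games. We determine the worst-case cost of such a rewriting. For every fixed $k\ge2$, the largest dimension of an $n$-player game formed from $k$ weighted games by unions and intersections has order exactly $2^n/n^2$, and a union of two games attains this order (Theorem 1). If one of the two games only counts heads, as in the Lisbon rules, then the largest dimension of their union, over all weights and quotas, is $2^{n-\Theta(n^{1/3})}$ (Theorem 2).
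\end{abstract}

\section{Introduction}
Under the Treaty of Lisbon, the Council of the European Union votes by a rule made of three weighted games. Its blocking minority clause joins two of them by a union, and this union is what makes its dimension hard to find. Kurz \& Napel (2016) placed the dimension between $7$ and $13368$ for the 2014 populations. Chen, Cheung \& Ng (2019) lowered the upper bound to $24$, Kober \& Weltge (2021) raised the lower bound to $8$, and Ley, Merkert \& Strautz (2026) showed that $8$ is the true value.

Behind this example lies a general problem. Chen, Cheung \& Ng gave a procedure which turns a union of two weighted games into an intersection. They noted that it is efficient only in favourable cases, and suggested extending it to longer formulas. How many weighted games does the best possible procedure need? In other words, how large can the dimension be when the boolean dimension is bounded? Faliszewski, Elkind \& Wooldridge (2009) showed that it can be exponential, and a game of Kurz (2020, Theorem 3.7) is a union of two weighted games with $n$ players and dimension at least $2^{n/2-o(n)}$. We know of no earlier worst-case upper bound other than those valid for all simple games. Such bounds cannot go below the order $2^n/n^{3/2}$, by a construction of Olsen, Kurz \& Molinero (2016).

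In this article we show that the answer has order $2^n/n^2$ for every fixed bound $k\ge 2$ on the boolean dimension (Theorem 1). The main work is the upper bound, which makes no assumption on the weights. We cover the set of all coalitions by subcubes on each of which one of the $k$ games decides the vote, and we count these subcubes by estimates of Littlewood--Offord type. We then turn to unions in which one game gives all players the same weight, as in the Lisbon rules and in Kurz's example. When the other weights and both quotas are arbitrary, the largest dimension is $2^{n-\Theta(n^{1/3})}$ (Theorem 2).

\section{Notations and definitions}
Let $N=\{1,\dots,n\}$ be the set of players. For numbers or vectors $x_i$ and a coalition $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$.

\begin{definition}
A simple game is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ wins if $v(S)=1$ and loses otherwise. In the weighted game $[q;w_1,\dots,w_n]$, where $w_i\ge0$, a coalition $S$ wins exactly when $w(S)\ge q$. A head count is a game $[q;1,\dots,1]$.
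\end{definition}

\begin{definition}
The intersection and union of two games are $v\wedge v'=\min(v,v')$ and $v\vee v'=\max(v,v')$. The dimension $\dim v$ is the least number of weighted games with intersection $v$. The codimension is the least number with union $v$.
\end{definition}

\begin{definition}
A combination of $v_1,\dots,v_k$ is a game obtained from them by unions and intersections, with repetitions allowed. We write $D_k(n)$ for the largest dimension of a combination of $k$ weighted games with $n$ players, that is, of a game of boolean dimension at most $k$.
\end{definition}

\begin{definition}
For disjoint $X,W\subseteq N$, the family $Q(X,W)=\{X\cup U:U\subseteq W\}$ is a subcube with free set $W$. Let $v_1,\dots,v_k$ be given. A pair is a set $e=\{p,p'\}$ of two indices from $\{1,\dots,k\}$. A subcube is crossed by $e$ if one of its coalitions wins in $v_p$ and loses in $v_{p'}$, while another does the opposite. It is uncrossed if no pair crosses it.
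\end{definition}

By monotonicity, a subcube with $|W|\le1$ is uncrossed. Throughout, $k\ge2$ is fixed and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$. Since every dimension lies between $1$ and $2^n$, we may assume that $n$ is large in terms of $k$. We put
\[
M=\lceil (k^2+5)\log_2 n\rceil .
\]
A \emph{dyadic interval} is an interval $[2^t,2^{t+1})$ with $t\in\mathbb Z$.

\section{The voting rule in geometric form}
Let $v$ be a combination of the games $v_p=[q^p;w^p_1,\dots,w^p_n]$, $1\le p\le k$. After lowering the quotas slightly, no coalition meets a quota exactly, so small perturbations do not change the games. We may therefore assume that all weights and quotas are positive and algebraically independent over $\mathbb Q$.

We use two published results.
\begin{itemize}
\item Forster (2002). If any $k$ of the vectors $x_1,\dots,x_n\in\RR^k$ are linearly independent and $n\ge k$, then there is an invertible linear map $A$ such that $\sum_i\ip{\lambda}{Ax_i}^2/\|Ax_i\|^2=n/k$ for every unit vector $\lambda$.
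\item Hal\'asz (1977, Theorem 1). Let $x_1,\dots,x_n\in\RR^d$. Suppose that for every unit vector $\lambda$, at least $\delta n$ indices satisfy $|\ip{\lambda}{x_i}|\ge1$. Then an open ball of radius $1$ contains at most $C(\delta,d)\,2^nn^{-d/2}$ of the $2^n$ sums $\sum_i\pm x_i$. The case $d=1$ goes back to Erd\H{o}s (1945).
\end{itemize}

Apply Forster's theorem to the vectors $(w_i^1,\dots,w_i^k)$, and put
\[
z_i=A(w_i^1,\dots,w_i^k),\qquad y(S)=A(q^1,\dots,q^k)-z(S).
\]
There is a basis $a_1,\dots,a_k$ of $\RR^k$ with
\[
\ip{a_p}{z_i}=w_i^p,\qquad \ip{a_p}{y(S)}=q^p-w^p(S)\ne0 .
\]
Let $P_V$ be the orthogonal projection onto a subspace $V$. For $e=\{p,p'\}$ with $p<p'$, let $V_e$ be the plane spanned by $a_p,a_{p'}$, and let $P_e=P_{V_e}$. The vectors $P_ez_i$ lie in an open half-plane. By algebraic independence, no two of them are parallel, and none is parallel to any $P_ey(S)$. Sorting the players by $w_i^{p'}/w_i^p$ sorts these vectors by angle. We call this the \emph{$e$-order}.

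Let $J_0$ consist of the $\lfloor n/4k\rfloor$ players with the shortest vectors $z_i$. Scale $A$ so that $\|z_i\|\le1$ on $J_0$ and $\|z_i\|\ge1$ outside $J_0$.

\begin{lemma}\label{ball}
If $V\subseteq\RR^k$ has dimension $d\ge1$ and $r\ge1$, then only $O(r^d2^nn^{-d/2})$ coalitions satisfy $\|P_Vy(S)\|\le r$.
\end{lemma}

\begin{proof}
Let $\lambda\in V$ be a unit vector. The terms in Forster's sum are at most $1$, so at least $n/2k$ of them are at least $1/2k$. At least $n/4k$ of these belong to players outside $J_0$, and those players have $|\ip{\lambda}{P_Vz_i}|\ge(2k)^{-1/2}$. Hence Hal\'asz's theorem applies to the vectors $\sqrt{2k}\,P_Vz_i$. Finally, $y(S)$ is a constant vector plus $\frac12\sum_i\pm z_i$, and a ball of radius $O(r)$ in $V$ is covered by $O(r^d)$ open unit balls.
\end{proof}

\section{Realization of games by uncrossed subcubes}
We need three constructions. The first turns uncrossed subcubes into weighted games, the second locates the crossed subcubes, and the third covers a small family of coalitions cheaply.

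\medskip\noindent
\textbf{I)} Let $Q(X,W)$ be uncrossed and contain a losing coalition of $v$. Within this subcube, the winning families of $v_1,\dots,v_k$ form a chain under inclusion. Hence $v$ agrees there with a single $v_p$. As $X$ loses, $q'=q^p-w^p(X)$ is positive. Let $u$ be the weighted game with quota $q'$ in which player $i$ has weight $0$ if $i\in X$, weight $w_i^p$ if $i\in W$, and weight $q'$ otherwise.

A coalition $T$ loses in $u$ exactly when $T\subseteq X\cup W$ and $T\cup X$ loses in $v$. So every winning coalition of $v$ wins in $u$, and every losing coalition of $v$ in the subcube loses in $u$. Intersecting such games gives the following.

\begin{lemma}\label{cover}
If $L$ uncrossed subcubes cover $2^N$, then $\dim v\le L$.
\end{lemma}

For $W=\emptyset$ this is the classical construction in Taylor \& Zwicker (1999), also used by Chen, Cheung \& Ng. Kurz (2020, Lemma 3.1) uses it with $W$ a class of equivalent players.

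\medskip\noindent
\textbf{II)} Suppose that $Q(X,W)$ is crossed by $e=\{p,p'\}$. Then $X$ loses in both games and $X\cup W$ wins in both. So, as $S$ runs through the subcube, the point $(\ip{a_p}{y(S)},\ip{a_{p'}}{y(S)})$ visits all four open quadrants. The origin lies in the convex hull of these points, and thus the polytope
\[
\Big\{s\in[0,1]^W:\ P_ey(X)=\sum_{i\in W}s_iP_ez_i\Big\}
\]
is nonempty. Let $s$ be a vertex. At most two of its coordinates lie strictly between $0$ and $1$. For $S=X\cup U$, put $t_i=s_i-1$ on $U$ and $t_i=s_i$ on $W\setminus U$.

All $t_i$ are nonnegative if $U\subseteq\{i:s_i=1\}$, and all are nonpositive if $W\setminus U\subseteq\{i:s_i=0\}$. One of these two index sets has at least $|W|/2-1$ elements. We have proved:

\begin{lemma}\label{cross}
Let $Q(X,W)$ be crossed by $e$.
\begin{enumerate}[(a)]
\item Every $S\in Q(X,W)$ satisfies $P_ey(S)=\sum_{i\in W}t_iP_ez_i$ for some $t_i\in[-1,1]$.
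\item For at least $2^{|W|/2-1}$ of these coalitions, the $t_i$ can be taken all nonnegative or all nonpositive.
\end{enumerate}
\end{lemma}

\medskip\noindent
\textbf{III)} Let $\Psi$ consist of the vectors $a_p$ and $a_{p'}-(w_i^{p'}/w_i^p)a_p$, for all $p\neq p'$ and $i\in N$. Call $S$ \emph{typical} if, for each $\psi\in\Psi$, those numbers $|\ip{\psi}{z_i}|$ which are at least $|\ip{\psi}{y(S)}|$ meet at most $2M$ dyadic intervals. Note that $\ip{\psi}{y(S)}\ne0$.

\begin{lemma}\label{typical}
At most $2^n/n^3$ coalitions are not typical.
\end{lemma}

\begin{proof}
Fix $\psi$, and let $t_1>t_2>\cdots$ index the dyadic intervals met by the numbers $|\ip{\psi}{z_i}|$, $i\in N$. If $S$ fails the condition for $\psi$, then $t_{2M+1}$ exists and $|\ip{\psi}{y(S)}|<\delta$, where $\delta=2^{t_{2M+1}+1}$.

Choose one player for each of $t_1,t_3,\dots,t_{2M-1}$. Each of their values $\ip{\psi}{z_i}$ is more than twice the next in absolute value. So the $2^M$ subset sums of these values are at mutual distance at least $2^{t_{2M-1}}\ge2\delta$. Once $S$ is fixed outside these players, at most one of its $2^M$ completions fails. Hence at most $|\Psi|2^{n-M}\le 2^n/n^3$ coalitions are not typical.
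\end{proof}

Put $\eta=1/(M+2)$.

\begin{lemma}\label{select}
Let $S$ be typical and $e=\{p,p'\}$. Let $I\subseteq N$ satisfy $w_i^p\le4|\ip{a_p}{y(S)}|$ for all $i\in I$. Then there is $\lambda\in V_e$ with $\ip{\lambda}{y(S)}=1$ such that $|\ip{\lambda}{z_i}|\le\eta$ for at least $|I|/M^3$ players $i\in I$.
\end{lemma}

\begin{proof}
Write $\alpha=\ip{a_p}{y(S)}$ and $\beta=\ip{a_{p'}}{y(S)}$. For $i\in I$ and $\kappa\in\RR$, set
\[
\ell_i=\frac{w_i^p}{\alpha}\in[-4,4],\qquad
\theta_i=\alpha\frac{w_i^{p'}}{w_i^p}-\beta\ne0,\qquad
\lambda_\kappa=\frac{a_p}{\alpha}-\kappa\Big(a_{p'}-\frac\beta\alpha a_p\Big).
\]
Then $\ip{\lambda_\kappa}{y(S)}=1$ and $\ip{\lambda_\kappa}{z_i}=\ell_i(1-\kappa\theta_i)$. Say that $\kappa$ \emph{serves} $i$ if the latter has absolute value at most $\eta$. It suffices to serve all of $I$ with at most $M^3$ values of $\kappa$.

The value $\kappa=0$ serves every player with $|\ell_i|\le\eta$. Among the remaining players, if any, let $j$ minimize $|\theta_j|$. The vector $\psi=a_{p'}-(w_j^{p'}/w_j^p)a_p\in\Psi$ satisfies
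\[
\ip{\psi}{y(S)}=-\theta_j,\qquad \ip{\psi}{z_i}=\ell_i(\theta_i-\theta_j).
\]
A remaining player $i$ either has $|\theta_j|\le|\theta_i|\le2|\theta_j|/\eta$, or has
\[
|\ip{\psi}{y(S)}|\le\tfrac{\eta}{2}|\theta_i|\le|\ip{\psi}{z_i}|\le8|\theta_i|.
\]
Since $S$ is typical, the remaining values $|\theta_i|$ therefore lie in $2M+1$ intervals of the form $[x,32x/\eta]$ with $x>0$. Each of these is covered by $O(M\log M)$ intervals of the form $[x,(1+\eta/4)x]$. The two values $\kappa=\pm1/x$ serve all players with $|\theta_i|$ in such an interval. In total we use $O(M^2\log M)$ values, which is at most $M^3$.
\end{proof}

Call $S$ \emph{good} if there are vectors $\lambda_e\in V_e$, one for each pair, such that $\ip{\lambda_e}{y(S)}>M\eta$ for all $e$ and the set
\begin{equation}\label{strip}
\{i\in N:\ |\ip{\lambda_e}{z_i}|\le\eta\text{ for all }e\}
\end{equation}
has at least $M$ elements. If $W$ is an $M$-element subset of \eqref{strip}, then the subcube through $S$ with free set $W$ is uncrossed, by Lemma \ref{cross}(a).

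The $2n$ lines $\ip{\lambda}{z_i}=\pm\eta$ cut $V_e$ into $O(n^2)$ faces. Hence only $O(n^{k(k-1)})$ sets have the form \eqref{strip}. Fix one $W$ in each of those with at least $M$ elements. Then the good coalitions are covered by
\begin{equation}\label{goodcount}
O(n^{k(k-1)}2^{n-M})=O(2^n/n^2)
\end{equation}
uncrossed subcubes. The next lemma shows that the other coalitions are sparse.

\begin{lemma}\label{list}
Let $T$ be typical, and let $I$ be the set of $i\notin T$ for which $T\cup\{i\}$ is typical but not good. Then $|I|< M(2M+1)^kM^{3k^2}$.
\end{lemma}

\begin{proof}
Suppose not. For each $p$, give $i\in I$ the label ``light'' if $w_i^p\le2|\ip{a_p}{y(T)}|$, and otherwise label it by the dyadic interval containing $w_i^p$. As $T$ is typical, at most $2M+1$ labels occur for each $p$. Pass to a subset $I_1$ of size at least $|I|/(2M+1)^k$ on which all $k$ labels are constant.

Consider the pairs $e=\{p,p'\}$, $p<p'$, for which the label of $p$ is ``light''. Apply Lemma \ref{select} at $T$ to each of them in turn, keeping each time only the players with $|\ip{\lambda_e}{z_i}|\le\eta$. Let $I_2$ be the set which remains. Choose $j\in I_2$ and put $S=T\cup\{j\}$. For the pairs treated so far, $\ip{\lambda_e}{y(S)}\ge1-\eta>M\eta$.

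If the label of $p$ is not ``light'', then for all $i\in I_2$,
\[
|\ip{a_p}{y(S)}|=|\ip{a_p}{y(T)}-w_j^p|\ge w_j^p/2\ge w_i^p/4 .
\]
So we can treat the other pairs in the same way, now applying Lemma \ref{select} at $S$. There are fewer than $k^2$ pairs in all, so at least $M$ players remain. Thus $S$ is good, contradicting $j\in I$.
\end{proof}

These lemmas combine into the statement needed in the next section.

\begin{proposition}\label{sparse}
Let $J\subseteq N$ with $|J|=\Omega(n)$. For a family $\EE$ of coalitions, put $\EE^-=\{S\setminus\{i\}:S\in\EE,\ i\in S\cap J\}$. Then $\EE$ can be covered by
\[
O(2^n/n^2)+M^{O(1)}|\EE^-|/n
\]
uncrossed subcubes.
\end{proposition}

\begin{proof}
Cover the good coalitions as in \eqref{goodcount}, and every other $S\in\EE$ by the subcube $\{S\}$. We count the latter. By Lemma \ref{typical}, only $O(2^n/n^2)$ coalitions $S$ are not typical or have some $S\setminus\{i\}$ not typical. By Hoeffding's inequality, at most $2^n\exp(-|J|/8)$ have $|S\cap J|<|J|/4$. Each remaining $S$ yields at least $|J|/4$ typical members $S\setminus\{i\}$ of $\EE^-$. By Lemma \ref{list}, each member of $\EE^-$ arises in this way at most $M^{O(1)}$ times.
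\end{proof}

\section{The dimension of a combination of $k$ weighted games}
We will cover all coalitions outside a family $\EE$ by $O(2^n/n^2)$ uncrossed subcubes, with $\EE^-$ small enough for Proposition \ref{sparse} to finish the cover. One factor $1/n$ comes from Lemma \ref{ball} in a plane. The other comes from averaging over the position of the free set in the $e$-order. It is analogous to the factor $1/n$ gained for distinct summands in the theorem of S\'ark\"ozy \& Szemer\'edi (1965).

\subsection{Major and minor pairs}
Put $R=\lceil n^{1/20}\rceil$. Starting from $J_0$, we shrink the set of players once for each pair $e$. Sort the current players by $\|P_ez_i\|$ and divide them into a bottom, a middle and a top third.
\begin{itemize}
\item If $\|P_ez_i\|\ge1/R$ throughout the top third, keep that third and call $e$ \emph{major}.
\item Otherwise keep the bottom third and call $e$ \emph{minor}. Let $\rho_e$ be the largest value of $\|P_ez_i\|$ on that third.
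\end{itemize}
The final set $J\subseteq J_0$ has $\Omega(n)$ players.

\begin{lemma}\label{minor}
If $e$ is minor, then only $O(MR^{-1/2}2^n/n)$ coalitions satisfy $\|P_ey(S)\|\le(M+1)\rho_e$.
\end{lemma}

\begin{proof}
Take a set $G$ of $R$ players from the middle third for $e$. They satisfy $\rho_e\le\|P_ez_i\|\le1/R$, and in particular $(M+1)\rho_e\le1$. Partition $2^N$ into the subcubes with free set $G$. If one of them contains a coalition as in the statement, then all its coalitions satisfy $\|P_ey(S)\|\le2$. By Lemma \ref{ball}, such subcubes contain $O(2^n/n)$ coalitions altogether.

In one of two orthonormal coordinates of $V_e$, at least half of the vectors $P_ez_i$, $i\in G$, have absolute value at least $\rho_e/\sqrt2$. By the case $d=1$ of Hal\'asz's theorem, the coalitions in the statement form a fraction $O(MR^{-1/2})$ of each subcube.
\end{proof}

\subsection{Choosing the free sets}
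Let $J^*$ be the set of $j\in J$ which are not among the last $M$ members of $J$ in any $e$-order. Then $|J^*|=\Omega(n)$. For $j\in J^*$ and $1\le m\le M$, the \emph{window} $W_e(j,m)$ consists of the $m$ consecutive members of $J$ in the $e$-order which start with $j$.

Let $e,e'$ be major pairs, possibly equal, and let $m\ge2$. Call $W_e(j,m)$ \emph{thin for $e'$} if there is a unit vector $\mu\in V_{e'}$ with
\begin{equation}\label{thin}
|\ip{\mu}{z_i}|\le2R\varepsilon\quad\text{for all }i\in W_e(j,m),\qquad\text{where }\varepsilon=\|\mu-P_e\mu\|.
\end{equation}
Such a $\mu$ has $\varepsilon>0$, since it cannot be orthogonal to two of the vectors $P_{e'}z_i$.

\begin{lemma}\label{sign}
Fix major pairs $e,e'$, a unit vector $\mu\in V_{e'}$ and $2\le m\le M$. There are at most $4m$ players $j\in J^*$ such that $W_e(j,m)$ is not thin for $e'$ and contains players $i,i'$ with $\ip{\mu}{z_i}\le0\le\ip{\mu}{z_{i'}}$.
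\end{lemma}

\begin{proof}
Put $\varepsilon=\|\mu-P_e\mu\|$ and $u_i=P_ez_i/\|P_ez_i\|$. For $i\in J$ we have $1/R\le\|P_ez_i\|\le\|z_i\|\le1$ and
\[
\big|\ip{\mu}{z_i}-\|P_ez_i\|\ip{P_e\mu}{u_i}\big|\le\varepsilon .
\]
Divide $J$ into three classes according to whether $\ip{P_e\mu}{u_i}$ is greater than $R\varepsilon$, less than $-R\varepsilon$, or neither. On these classes we have, respectively, $\ip{\mu}{z_i}>0$, $\ip{\mu}{z_i}<0$ and $|\ip{\mu}{z_i}|\le2R\varepsilon$. So a window as in the statement does not lie in a single class.

The three conditions cut the unit circle of $V_e$ into at most four arcs. Hence the class changes at most four times along the $e$-order, and each change lies in fewer than $m$ windows.
\end{proof}

Let $B_{e,e'}(j,m)$ be $0$ if $W_e(j,m)$ is thin for $e'$. Otherwise let it be the number of subcubes with free set $W_e(j,m)$ which are crossed by $e'$.

By Lemma \ref{cross}(b), each subcube so counted contains at least $2^{m/2-1}$ coalitions $S$ with
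\[
0\ne P_{e'}y(S)=\sum_{i\in W_e(j,m)}t_iP_{e'}z_i ,
\]
where the $t_i$ all lie in $[0,1]$ or all lie in $[-1,0]$. Such an $S$ has $\|P_{e'}y(S)\|\le m$. Choose a unit vector $\mu\in V_{e'}$ orthogonal to $y(S)$, depending only on $S$ and $e'$. Then $\sum_it_i\ip{\mu}{z_i}=0$, so the window contains players $i,i'$ as in Lemma \ref{sign}. Thus, for fixed $e,e',m$, a given $S$ arises for at most $4m$ values of $j$, and from only one subcube for each $j$. Lemma \ref{ball} now gives
\[
\sum_{j\in J^*}B_{e,e'}(j,m)\le 2^{1-m/2}\cdot4m\cdot O(m^22^n/n).
\]
The series $\sum_m m^32^{-m/2}$ converges and $|J^*|=\Omega(n)$. Hence some $j\in J^*$ satisfies
\begin{equation}\label{splits}
\sum_{e,e'\text{ major}}\ \sum_{m=2}^M B_{e,e'}(j,m)=O(2^n/n^2).
\end{equation}
Fix this $j$. Whenever $W_e(j,m)$ is thin for $e'$, fix also one vector $\mu$ satisfying \eqref{thin}. Together with $V_e$ it spans a space of dimension $3$. Let $\mathcal V$ be the set of these $O(M)$ spaces.

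\subsection{The cover}
For each major pair $e$ we build a partition of $2^N$. Start with the $2^{n-M}$ subcubes with free set $W_e(j,M)$. Whenever a part with free set $W_e(j,m)$ is crossed by a major pair for which this window is not thin, split it into two subcubes with free set $W_e(j,m-1)$. Each split adds one part and is counted in \eqref{splits}. So the final partition has $O(2^n/n^2)$ parts.

Take one more partition, into the $2^{n-M}$ subcubes whose free set is an arbitrary fixed $M$-element subset of $J$. From all these partitions keep the uncrossed parts, and let $\EE$ be the family of coalitions which they do not cover.

\begin{lemma}\label{left}
Every $S\in\EE$ satisfies $\|P_ey(S)\|\le M\rho_e$ for some minor pair $e$, or $\|P_Vy(S)\|\le12MR^2$ for some $V\in\mathcal V$.
\end{lemma}

\begin{proof}
Write $y=y(S)$ and suppose that the first alternative fails. By Lemma \ref{cross}(a), no part containing $S$ is crossed by a minor pair. The extra partition then shows that a major pair exists.

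For each major $e$, the part containing $S$ in the partition for $e$ is crossed by some major $e'$. As this part was not split, its window is thin for $e'$. Choose one such $e'$ and draw an arrow $e\to e'$, carrying the fixed $\mu\in V_{e'}$ and its $\varepsilon$. The window contains $j$, so \eqref{thin} and Lemma \ref{cross}(a) give
\begin{equation}\label{arrow}
\|P_{e'}y\|\le M,\qquad|\ip{\mu}{z_j}|\le2R\varepsilon,\qquad|\ip{\mu}{y}|\le2MR\varepsilon .
\end{equation}
The arrows contain a directed cycle. From now on let $e\to e'$ be an arrow of this cycle with the largest $\varepsilon$. The arrow preceding it supplies a unit vector $\mu_0\in V_e$ with
\begin{equation}\label{arrow0}
\|P_ey\|\le M,\qquad|\ip{\mu_0}{z_j}|\le2R\varepsilon,\qquad|\ip{\mu_0}{y}|\le2MR\varepsilon .
\end{equation}
Extend $\mu_0$ to an orthonormal basis $\mu_0,\nu$ of $V_e$, and write
\[
\mu=\alpha\mu_0+\beta\nu+b,\qquad|\alpha|,|\beta|\le1,\quad b\perp V_e,\quad\|b\|=\varepsilon .
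\]
Taking the inner product with $z_j$ gives $|\beta\ip{\nu}{z_j}|\le5R\varepsilon$. Since $e$ is major,
\[
|\beta|/R\le|\beta|\,\|P_ez_j\|\le|\beta\ip{\nu}{z_j}|+|\ip{\mu_0}{z_j}|\le7R\varepsilon .
\]
Taking the inner product with $y$ and using \eqref{arrow} and \eqref{arrow0}, we get
\[
|\ip{b}{y}|\le4MR\varepsilon+7MR^2\varepsilon\le11MR^2\|b\| .
\]
The space $V=V_e\oplus\RR b$ belongs to $\mathcal V$, and $\|P_Vy\|\le M+11MR^2\le 12MR^2$.
\end{proof}

Removing a player of $J$ changes $P_ey(S)$ by at most $\rho_e$ when $e$ is minor, and changes $P_Vy(S)$ by at most $1$. So Lemmas \ref{left}, \ref{minor} and \ref{ball} give
\[
\frac{|\EE^-|}{2^n}=O\big(MR^{-1/2}n^{-1}\big)+O\big(M(MR^2)^3n^{-3/2}\big)=O(n^{-1-1/50}).
\]
By Proposition \ref{sparse}, another $O(2^n/n^2)$ uncrossed subcubes cover $\EE$. Lemma \ref{cover} yields $\dim v=O(2^n/n^2)$.

\subsection{The lower bound}
We use pairwise incompatible losing coalitions, as in Kurz \& Napel (2016). Olsen, Kurz \& Molinero (2016) obtained such coalitions from the codes of Graham \& Sloane (1980), which prescribe $\sum_{i\in S}i$ modulo $n$. If the sum is prescribed exactly, then two weighted games suffice to test it.

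Let $h=\lfloor n/2\rfloor$. For a uniformly random coalition $S$ of size $h$, the variance of $\sum_{i\in S}i$ is $h(n-h)(n+1)/12\le n^3$. By Chebyshev's inequality there is an integer $s$ such that the family $\FF$ of coalitions with size $h$ and sum $s$ satisfies
\[
|\FF|\ge\frac{3}{4(4n^{3/2}+1)}\binom nh=\Omega(2^n/n^2).
\]
Consider
\begin{equation}\label{example}
v=[s+1;\,1,2,\dots,n]\ \vee\ [(n+1)h-s+1;\,n,n-1,\dots,1].
\end{equation}
A coalition of size $h$ loses in $v$ exactly when it belongs to $\FF$. Given distinct $S,T\in\FF$, exchange a player of $S\setminus T$ with a player of $T\setminus S$. Both sums change, so both new coalitions win. The exchange preserves the total weight of the two coalitions in every weighted game. Hence $S$ and $T$ cannot both lose in a weighted game $u\ge v$, and $\dim v\ge|\FF|$.

We can now state the main result.

\begin{theorem}
There is a constant $c>0$, and for each $k\ge2$ a constant $C_k$, such that for all $n\ge2$,
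\[
c\,\frac{2^n}{n^2}\le D_k(n)\le C_k\,\frac{2^n}{n^2}.
\]
The lower bound holds already for the union \eqref{example} of two games with weights $1,\dots,n$.
\end{theorem}

\section{The dimension of a union with a head count}
Now let $v=v_1\vee v_2$, where $v_1=[q;w_1,\dots,w_n]$ and $v_2$ is a head count. The union in the Lisbon rules has this form. Here we place no restriction on the weights or on either quota.

\subsection{The upper bound}
Lemma \ref{cover} does not use the perturbation of Section 3, so we leave $v_2$ as it is. We may assume $0<w_1\le\dots\le w_n$. Let $m=\lfloor n^{1/3}\rfloor$.

Suppose first that $w_{i+m}\le(1+1/m)w_i$ for some $i\le n-m$. Put $W=\{i,\dots,i+m-1\}$. If $U,U'\subseteq W$ and $|U|<|U'|$, then
\[
w(U)\le|U|(1+1/m)w_i\le|U'|w_i\le w(U').
\]
So every subcube with free set $W$ is uncrossed, and $\dim v\le2^{n-m}$.

Otherwise $w_{i+m^2}>(1+1/m)^mw_i\ge2w_i$ for all $i\le n-m^2$. Put $W=\{1+tm^2:0\le t<m\}$. Each member of $W$ outweighs all lighter members together. If a subcube with free set inside $W$ is split according to its heaviest free player, then $v_1$ is constant on at least one half, and that half is uncrossed. Repeating this on the other half divides each subcube with free set $W$ into at most $m+1$ uncrossed ones. In both cases,
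\[
\dim v\le(m+1)2^{n-m}.
\]

\subsection{The lower bound}
Now let $m=n^{1/3}$, $h=\lfloor n/2\rfloor$ and $w_i=\exp(i/m^2)$. Every coalition of size $h$ has weight less than $n\exp(m)$. So for some integer $q$, the family
\[
\FF=\{S:\ |S|=h,\ q-1\le w(S)<q\}
\]
has at least $\binom nh/\lceil n\exp(m)\rceil$ members. All of them lose in
\[
v=[q;w_1,\dots,w_n]\vee[h+1;1,\dots,1].
\]

Suppose that distinct $S,T\in\FF$ both lose in a weighted game $u\ge v$. Write their symmetric difference as $\Delta=\{d_1<\dots<d_{2r}\}$, and set
\[
S'=(S\cap T)\cup\{d_1,\dots,d_{r+1}\},\qquad T'=(S\cap T)\cup\{d_{r+2},\dots,d_{2r}\}.
\]
The coalition $S'$ has $h+1$ members, so it wins. The pairs $S,T$ and $S',T'$ have the same total weight in $u$. Hence $T'$ loses in $u$, and therefore in $v$. Thus $w(T')<q$, while $w(S')+w(T')\ge2q-2$. With $d=d_{r+1}$ we obtain
\[
\sum_{i\in\Delta}|w_i-w_d|-2w_d=w(T')-w(S')<2\le2w_d .
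\]
Divide by $w_d$ and use $|\exp(x)-1|\ge\frac12\min(|x|,1)$. This gives
\[
\sum_{i\in\Delta}\phi_i\le8m,\qquad\text{where }\phi_i=\min(|i-d|/m,\ m).
\]
For fixed $d$ we have $\sum_{i\in N}\exp(-\phi_i)\le1+2m+n\exp(-m)\le2m+3$. So the number of sets $\Delta$ satisfying the last display is at most
\[
\sum_{\Delta\subseteq N}\exp\big(8m-\phi(\Delta)\big)=\exp(8m)\prod_{i\in N}\big(1+\exp(-\phi_i)\big)\le\exp(10m+3).
\]
There are $n$ choices of $d$, and $T$ is determined by $S$ and $\Delta$. Hence at most $1+n\exp(10m+3)$ members of $\FF$ lose in any one weighted game $u\ge v$. It follows that
\[
\dim v\ge\frac{|\FF|}{1+n\exp(10m+3)}\ge2^{n-O(n^{1/3})}.
\]

The two bounds give our second result.

\begin{theorem}
There are constants $c,C>0$ such that for all large $n$, the largest dimension of a union of a weighted game and a head count with $n$ players, taken over all weights and quotas, lies between $2^{n-Cn^{1/3}}$ and $2^{n-cn^{1/3}}$.
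\end{theorem}

\subsection{A remark}
Passing to the dual game $v^*(S)=1-v(N\setminus S)$ preserves weighted games and head counts, and exchanges unions with intersections. So Theorem 1 also holds for the codimension, with an intersection of two games as the example. Likewise, the largest codimension of a double majority rule $[q;w_1,\dots,w_n]\wedge[r;1,\dots,1]$, over all weights and quotas, is $2^{n-\Theta(n^{1/3})}$.

\section{Conclusion}
The dimension of the EU Council is small, but a rule with an equally short description can have dimension of order $2^n/n^2$. No fixed number of further unions and intersections raises this order. Games of bounded boolean dimension therefore stay below the worst simple games by a factor of order at least $\sqrt n$. For a union of two games, requiring one of them to be a head count saves a further factor $2^{\Theta(n^{1/3})}$.

We have not estimated how $C_k$ grows with $k$. It would be interesting to know how many weighted games a combination needs before its dimension can reach the order $2^n/n^{3/2}$, and whether $n^22^{-n}D_2(n)$ converges.

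\end{document}
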